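\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vo}{\mathsf{o}}\newcommand{\va}{\mathsf{a}}\newcommand{\vb}{\mathsf{b}}
\newcommand{\vm}{\mathsf{m}}\newcommand{\vp}{\mathsf{p}}\newcommand{\vs}{\mathsf{s}}
\newcommand{\vc}{\mathsf{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Per}{Per}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Irregularity of robust classifiers]{On the irregularity of solutions to adversarial training in multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

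\begin{document}

\begin{abstract}
Binary adversarial training with Euclidean attacks has, for every data distribution, a solution that is the indicator of a set with $C^1$ boundary. Garc\'ia Trillos, Jacobs and Kim proved that the multiclass problem has Borel solutions and asked how regular one of them can be chosen. A standard argument gives bounded variation and a one-sided ball condition for the level sets. We show that these cannot be improved to $SBV$ or to $C^1$ level sets. There are five classes with smooth, everywhere positive densities whose unique robust classifier is a Cantor staircase. There are three classes, carried by seven line segments, for which every robust classifier contains a devil's staircase, and this persists under small changes of the densities and of the adversarial budget. Finally, there are three classes with smooth densities for which every robust classifier has corners on a whole interval of level sets.
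\end{abstract}

\maketitle

\section{Introduction}

Adversarial training selects a classifier by its worst performance over small perturbations of each input. It is often described as a form of regularization, and with two classes this description is a theorem. However rough the data may be, some optimal classifier is deterministic and has a continuously differentiable decision boundary \cite{BGM}.

With three or more classes, deterministic classifiers may be suboptimal, and the natural unknown is a soft classifier with values in the probability simplex. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} proved that optimal soft classifiers exist among Borel maps. In their concluding section they ask whether the binary regularity theory has a multiclass counterpart. They pose this first as a question about the smoothness of level sets, and then as the question of which regularity properties hold for at least one solution. They also point out that the answer bears on how well parametric families can approximate robust classifiers.

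This paper answers these questions with three examples. The first two show that in the multiclass setting the adversary can create singularities that are absent from the data. The optimality conditions relate the values of a classifier at different places, and they can be arranged to form a self-similar functional equation. The solution is then a devil's staircase, although the data are smooth and positive in one example and piecewise uniform in the other. The third example shows that corners in the level sets can be unavoidable. In each case the conclusion holds for \emph{every} solution, in all three models of \cite{GJK}.

\subsection{Organization of the paper}
Section \ref{sec:setup} recalls the models, states the results and compares them with earlier work. Section \ref{sec:tools} explains how to build data for which a given classifier is optimal, and what such data force on all other solutions. Section \ref{sec:proofs} contains the constructions, and section \ref{sec:conclusion} lists open questions. The positive regularity statement is proved in the Appendix.

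\section{Set-up and main results}\label{sec:setup}

The feature space is $\R^d$ with the Euclidean distance, and the labels are $1,\dots,K$. A data distribution is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of finite Borel measures on $\R^d$. Multiplying $\mu$ by a constant does not change the solutions, so we do not normalize it in the proofs. Let $\F$ be the set of Borel maps $f:\R^d\to[0,1]^K$ with $\sum_i f_i\le1$.

Fix a budget $\eps>0$ and write $\E h(x):=\inf_{B_\eps(x)}h$, where $B_\eps(x)$ is the open ball. We work with accuracies, that is, total mass minus risk. The \emph{open-ball}, \emph{closed-ball} and \emph{distributionally robust} models of \cite{GJK} maximize over $\F$, respectively,
\[
A(f):=\sum_i\int\E f_i\,d\mu_i,\qquad
\overline A(f):=\sum_i\int\inf_{\overline B_\eps(x)}f_i\,d\mu_i(x),\qquad
A_{DRO}(f):=\inf_{\widetilde\mu}\sum_i\int f_i\,d\widetilde\mu_i .
\]
In $\overline A$ the measures are completed. In $A_{DRO}$ each $\widetilde\mu_i$ must admit a coupling with $\mu_i$ that is concentrated on $\{|x-\widetilde x|\le\eps\}$. A \emph{solution} is a maximizer in any one of the three models.

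\begin{remark}\label{rem:models}
We have $\overline A\le A_{DRO}\le A$. The first inequality is clear. For the second, $\{\E f_i<t\}$ is the union of the open balls $B_\eps(w)$ with $f_i(w)<t$, hence of countably many of them. Taking $t$ rational gives a countable set $W$ with $\E f_i(x)=\inf_{W\cap B_\eps(x)}f_i$ for all $x$. Moving $x$ to the first nearly minimizing point of $W\cap B_\eps(x)$ is an admissible Borel attack.

In each example we exhibit $f^*\in\F$ with $\overline A(f^*)=\sup_\F A$. Then $f^*$ solves all three models, and every solution maximizes $A$. It therefore suffices to study maximizers of $A$.
\end{remark}

A \emph{devil's staircase} is a continuous non-decreasing map from an interval onto $[0,1]$ that is locally constant outside a closed Lebesgue-null set. For $0<r<1/2$, the Cantor function $C_r$ is the devil's staircase with $C_r=0$ on $(-\infty,0]$, $C_r=1$ on $[1,\infty)$ and
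\begin{equation}\label{eq:cantor}
2C_r(y)=C_r\Big(\frac yr\Big)+C_r\Big(\frac{y-1+r}{r}\Big).
\end{equation}
The derivative of a $BV$ function splits into an absolutely continuous part, a jump part and a Cantor part. The space $SBV$ consists of the functions with no Cantor part \cite{AFP}.

\subsection{Main results}

We first record the regularity that is always available. It is the benchmark for the examples, and its ingredients are known.

\begin{proposition}\label{prop:BV}
For every $f\in\F$ there is $\widetilde f\in\F$ with $A(\widetilde f)=A(f)$ and $\overline A(\widetilde f)=\overline A(f)$ such that each set $\{\widetilde f_i>t\}$ lies between a union of open $\eps$-balls and the closure of that union, and
\[
\sum_i|D\widetilde f_i|(B_R)\le\frac d\eps\,|B_{R+2\eps}|\qquad\text{for all }R>0.
\]
\end{proposition}

Our first theorem shows that $BV$ cannot be replaced by $SBV$, even when the densities are smooth and positive.

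\begin{theorem}\label{thm:five}
Let $d\ge2$, $K=5$, $\eps>0$ and $0<r<1/2$. There is a data distribution whose class measures have bounded, everywhere positive $C^\infty$ densities and for which there is exactly one solution. It is
\begin{equation}\label{eq:fstar}
f^*=\tfrac13\big(C_r(u_1),\;C_r(u_2),\;2-2C_r(u_3),\;C_r(u_4),\;1-C_r(u_5)\big),
\end{equation}
where each $u_i$ is a coordinate of a $C^\infty$ diffeomorphism of $\R^d$.
\end{theorem}

Uniqueness here holds at every point. The solution is continuous and its derivative is purely of Cantor type. Its best local H\"older exponent is $\log2/\log(1/r)$, which can be any number in $(0,1)$.

The data in Theorem \ref{thm:five} are tuned to $\eps$. One might hope to recover regularity by discarding countably many budgets, as is done in \cite{GJK} to reconcile open and closed balls. For general data this fails, already with three classes.

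\begin{theorem}\label{thm:three}
Let $d\ge2$ and $K=3$. There exist $\eta>0$ and a data distribution $\mu$, carried by seven line segments and with continuous densities along them, with the following property. Suppose that
\[
|\eps-\tfrac12|\le\eta\qquad\text{and}\qquad(1-\eta)\mu\le\mu'\le(1+\eta)\mu .
\]
Then the problem with data $\mu'$ and budget $\eps$ has solutions. Moreover, there are a semialgebraic real-analytic arc $z:I\to\R^d$ and a devil's staircase $S:I\to[0,1]$ such that every solution satisfies
\[
f(z(t))=\big(\tfrac12S(t),\;\tfrac12S(t),\;1-S(t)\big)\qquad\text{for all }t\in I.
\]
\end{theorem}

\begin{corollary}\label{cor:three}
Let $d=2$ and $K=3$.
\begin{enumerate}
\item There is a finite mixture of uniform distributions on labeled segments such that, for all $\eps$ in an open interval, no solution is definable in an o-minimal expansion of the real field. In particular, no finite feed-forward network built from affine maps and ReLU, threshold, sigmoid or softmax units is a solution.
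\item There is a data distribution with compact semialgebraic support for which, at $\eps=1/2$, no solution belongs to $SBV_{loc}$.
\end{enumerate}
\end{corollary}

Our last theorem concerns level sets. Let $q:\R\to\R$ be convex and strictly increasing, with $q(0)=0$ and $q(1)=1$, and affine on each side of some compact subinterval of $(0,1)$. Put
\[
\Omega_q:=\{(x,y):x>0,\ y>0,\ y+q(x)<1\}.
\]

\begin{theorem}\label{thm:corners}
Let $d=2$, $K=3$ and $\eps>0$. For every such $q$ there is a data distribution with bounded, compactly supported densities for which solutions exist and every solution satisfies
\[
f(x,y)=\tfrac12\big(1-y,\;1-q(x),\;y+q(x)\big)\qquad\text{for all }(x,y)\in\Omega_q .
\]
If $q$ has finitely many affine pieces, the densities can be taken $C^\infty$.
\end{theorem}

In $\Omega_q$ the level set $\{f_3=t\}$ is the graph $y=2t-q(x)$. If $q$ has two affine pieces meeting at $x=1/2$, the data are smooth and this graph has a corner for every $t\in(1/4,1/2)$. If the kinks of $q$ are dense in an interval, there is an open set in which no arc of any level curve of $f_3$ is $C^1$.

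\subsection{Discussion and literature review}

The closest earlier result is the following theorem of Bungert, Garc\'ia Trillos and Murray.

\begin{theorem}[\cite{BGM}]\label{thm:BGM}
For $K=2$, any data distribution on $\R^d$ and any $\eps>0$, the open-ball model has a solution $(1_U,1_{U^c})$ such that $\partial U$ is locally the graph of a $C^{1,1/3}$ function.
\end{theorem}

Thus three is the least possible number of classes in Theorem \ref{thm:three}, Corollary \ref{cor:three}(2) and Theorem \ref{thm:corners}. The recent estimates of Morris, Murray and Stinson \cite{MMS} on the location of robust boundaries concern two classes. For multiclass problems with a regular transport cost in place of a hard budget, potentials and classifiers inherit regularity from the cost; see \cite{GG} and \cite{KK}. That mechanism gives nothing for the models above.

The known multiclass counterexamples show that soft classifiers can beat deterministic ones. They appear in \cite[Section 5.2]{MOT} and \cite{Dai}, and are studied systematically in \cite{Gnecco}. Their data are finitely supported. Such data always admit a solution that is constant on the cells of a finite arrangement of balls, so they cannot force a staircase. We know of no earlier example in which all solutions have a Cantor part, or all have level sets with corners. Fractal optimizers with simple data do occur in multimarginal and multistochastic transport with other costs \cite{DGN,GKZ}.

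Several of our tools are borrowed. Lemma \ref{lem:calibration} is complementary slackness for the generalized barycenter duality of \cite{MOT}. Attacks along the normal direction already appear in the binary optimality conditions of \cite{GM}. The description of feasibility through conflicts between points follows \cite{MOT,Dai}, and the construction of self-similar objects by contraction is classical \cite{Hut}. The use of barycentric coordinates in section \ref{sec:corners} was suggested by extremal examples for fractional covers of partite hypergraphs \cite{AHK}. Proposition \ref{prop:BV} combines the morphological opening used in \cite{AFM,BGM} with a standard perimeter bound for unions of balls (compare \cite{Jog}).

\section{Prescribing a robust classifier}\label{sec:tools}

We choose the adversary's optimal attack first and obtain the data by undoing it.

\begin{lemma}\label{lem:calibration}
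Let $\lambda$ be a finite absolutely continuous measure on $\R^d$, let $0\le\lambda_i\le\lambda$, and let $n_i$ be Borel unit vector fields. Put $T_i(z):=z+\eps n_i(z)$ and $\mu_i:=T_{i\#}\lambda_i$. Suppose that $f^*\in\F$ satisfies, for all $i$,
\begin{enumerate}
\item[(a)] $f_i^*\ge f^*_i(z)$ on $\overline B_\eps(T_i(z))$, for $\lambda_i$-a.e.\ $z$;
\item[(b)] $f^*_i=0$ $(\lambda-\lambda_i)$-a.e.;
\item[(c)] $\sum_jf^*_j=1$ $\lambda$-a.e.
\end{enumerate}
Then $\overline A(f^*)=\sup_\F A$. Every solution satisfies (b), (c), and (a) with open balls.
\end{lemma}

\begin{proof}
Let $f\in\F$. The ball $B_\eps(T_i(z))$ has density $1/2$ at $z$, so $\E f_i(T_i(z))\le f_i(z)$ at every Lebesgue point of $f_i$. Hence
\[
A(f)\le\sum_i\int f_i\,d\lambda_i\le\sum_i\int f_i\,d\lambda\le\lambda(\R^d).
\]
The three inequalities are equalities exactly when $f$ satisfies (a) with open balls, (b) and (c), respectively. The hypotheses give $\overline A(f^*)=\lambda(\R^d)$.
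\end{proof}

The next lemma shows that condition (a) determines the shape of the level sets of a solution. Only the values on them remain free.

\begin{lemma}\label{lem:leaves}
Let $u$ be a coordinate of a $C^1$ diffeomorphism from an open set $\Omega\subseteq\R^d$ onto a convex set, and let $n:=\nabla u/|\nabla u|$. Let $h:\R^d\to[0,1]$. Suppose that $h\ge h(z)$ on $B_\eps(z+\eps n(z))$ for all $z$ in a set $D\subseteq\Omega$ of full measure. Then there is a non-decreasing $\Phi$ such that $h\ge\Phi\circ u$ everywhere in $\Omega$, with equality almost everywhere.
\end{lemma}

\begin{proof}
Let $z\in D$ and $w\in\Omega$ satisfy $u(z)<u(w)$. Pulling back a segment gives a $C^1$ path $\gamma$ from $z$ to $w$ along which $n(\gamma)\cdot\gamma'$ has a positive lower bound. A fine enough subdivision $z=z_0,\dots,z_N=w$ of this path satisfies
\[
2\eps\,n(z_k)\cdot(z_{k+1}-z_k)>|z_{k+1}-z_k|^2,
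\]
which says that $z_{k+1}\in B_\eps(z_k+\eps n(z_k))$. These conditions are open, so we may move $z_1,\dots,z_{N-1}$ into $D$. It follows that $h(z)\le h(w)$.

Set $\Phi(t):=\sup\{h(z):z\in D,\ u(z)<t\}$ for $t\in u(\Omega)$. Then $h\ge\Phi\circ u$ on $\Omega$, and $h(w)\le\Phi(u(w)+)$ for $w\in D$. Equality holds a.e.\ because $\Phi$ has countably many jumps and the level sets of $u$ are null.
\end{proof}

\section{Proofs of our main results}\label{sec:proofs}

\subsection{Five classes with smooth positive densities}

We build five smooth foliations and slide groups of them against the others. Because the coordinates of a solution sum to one, each slide yields a linear identity between the values on the leaves. Together these identities give \eqref{eq:cantor}.

\begin{proof}[Proof of Theorem \ref{thm:five}]
By dilation it suffices to treat one small value of $\eps$. Write $C=C_r$, and let $x$ and $y$ be the first and last coordinates of $z\in\R^d$.

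\emph{Step 1: the foliations.} Choose smooth increasing diffeomorphisms $h_0,h_1$ of $\R$, equal to the identity outside a compact set, with $h_0(y)=y/r$ and $h_1(y)=(y-1+r)/r$ on $[0,1]$. By \eqref{eq:cantor},
\[
2C=C\circ h_0+C\circ h_1\quad\text{on }\R .
\]
Fix $\ell\in(1/2,1-r)$. The half-lines $I_0:=(-\infty,\ell)$ and $I_1:=(1-\ell,\infty)$ cover $\R$. Choose smooth functions $\chi_j$ equal to $1$ on $I_j$, with $\chi_0=0$ on $[1-r,\infty)$ and $\chi_1=0$ on $(-\infty,r]$. Fix $\tau_0>0$ so small that $\sigma_{j,\tau}:=\id+\tau\chi_j$ is a diffeomorphism for $0\le\tau\le\tau_0$.

Call a tuple $(v_1,\dots,v_5)$ of increasing diffeomorphisms of $\R$ \emph{balanced} if
\[
C\circ v_1+C\circ v_2+C\circ v_4=2C\circ v_3+C\circ v_5 .
\]
Consider the following five paths of tuples, each starting at $(\id,\dots,\id)$.
\begin{itemize}
\item[$(P_k)$] For $k\in\{1,2,4\}$, take $v_k=v_5=\id+\tau$ with $0\le\tau\le\tau_0$. The other entries are $\id$.
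\item[$(Q_j)$] For $j\in\{0,1\}$, first take $v_1=v_2=v_3=\id$ and $v_4=v_5=(1-\theta)\id+\theta h_j$ with $0\le\theta\le1$. Then continue with
\[
(\id,\ \id,\ \sigma_{j,\tau},\ h_j\circ\sigma_{j,\tau},\ h_j),\qquad0\le\tau\le\tau_0 .
\]
\end{itemize}
All these tuples are balanced. This is obvious except on the second leg of $(Q_j)$, where it amounts to $C\circ h_{1-j}\circ\sigma_{j,\tau}=C\circ h_{1-j}$. That identity holds because $\sigma_{j,\tau}$ is the identity outside a half-line on which $C\circ h_{1-j}$ is constant.

Run through the five paths in turn, each forwards and then backwards, using $x$ as time. Choose a smooth parametrization that is stationary between legs and for large $|x|$, and has non-zero speed inside each leg. This gives balanced tuples $(v_i^x)$. Set $u_i(z):=v_i^x(y)$. The function $u_i-y$ and each of its derivatives are bounded, and $\partial_yu_i$ has a positive lower bound. In particular, replacing $y$ by $u_i$ defines a diffeomorphism of $\R^d$. By balance, the coordinates of \eqref{eq:fstar} sum to $1$ everywhere.

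\emph{Step 2: the data.} Let $s_i=1$ for $i=1,2,4$ and $s_i=-1$ for $i=3,5$, so that $f_i^*$ is a non-decreasing function of $s_iu_i$. Put $n_i:=s_i\nabla u_i/|\nabla u_i|$. For small $\eps$ the map $\eps n_i$ is $\frac12$-Lipschitz, so $T_i=\id+\eps n_i$ is a smooth diffeomorphism with Jacobian bounded below. If $w\in\overline B_\eps(T_i(z))$, then $n_i(z)\cdot(w-z)\ge|w-z|^2/(2\eps)$. Taylor's formula gives, for small $\eps$,
\[
s_i\big(u_i(w)-u_i(z)\big)\ge\Big(\frac{\inf|\nabla u_i|}{2\eps}-\frac{\|D^2u_i\|_\infty}2\Big)|w-z|^2\ge0 .
\]
Thus $f^*$ satisfies condition (a) of Lemma \ref{lem:calibration}.

Choose $L$ such that $f_i^*=0$ on $\{s_iy\le-L\}$. Let $\lambda$ be the standard Gaussian measure and $\lambda_i:=\vartheta(s_iy)\lambda$. Here $\vartheta:\R\to[\frac12,1]$ is smooth, equal to $1$ on $[-L,\infty)$ and to $\frac12$ on $(-\infty,-L-1]$. Conditions (b) and (c) hold. Hence $f^*$ is a solution for the measures $\mu_i=T_{i\#}\lambda_i$, which have bounded, positive, smooth densities.

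\emph{Step 3: uniqueness.} Let $f$ be a solution. Apply Lemma \ref{lem:leaves} to $f_i$ and $s_iu_i$, and use (b). We obtain bounded non-decreasing functions $\Phi_i$ with $\Phi_i(-\infty)=0$ and $M_i:=\Phi_i(+\infty)$ such that
\begin{equation}\label{eq:lower}
f_i\ge\Phi_i(u_i)\quad(i=1,2,4),\qquad f_i\ge M_i-\Phi_i(u_i)\quad(i=3,5),
\end{equation}
with equality a.e. By (c), $\sum_is_i\Phi_i(u_i)=1-M_3-M_5$ a.e. Letting $y\to-\infty$ gives
\begin{equation}\label{eq:sum}
M_3+M_5=1,\qquad\sum_is_i\Phi_i(u_i)=0\quad\text{a.e.}
\end{equation}

We use the following fact. If $G$ is bounded and measurable, $I$ is an open interval, and $G(y+\tau)=H(y)$ for a.e.\ $(y,\tau)\in I\times(0,\tau_0)$, then $G$ is a.e.\ constant on $I+(0,\tau_0)\supseteq I$. To see this, differentiate in $\tau$ in the sense of distributions.

Along $(P_k)$, this fact and \eqref{eq:sum} show that $\Phi_k-\Phi_5$ is a.e.\ constant. Hence $\Phi_1=\Phi_2=\Phi_4=\Phi_5=:\Phi$ a.e. For large $|x|$, \eqref{eq:sum} then gives $\Phi_3=2\Phi$ a.e., and so $\Phi(+\infty)=1/3$. Along the second leg of $(Q_j)$, with $y\in I_j$, the same fact shows that $2\Phi-\Phi\circ h_j$ is a.e.\ constant on $I_j$.

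The function $2C-C\circ h_j=C\circ h_{1-j}$ is also constant on $I_j$. Since $\Psi:=\Phi-C/3$ tends to $0$ at $\pm\infty$, we get
\[
2\Psi=\Psi\circ h_j\quad\text{a.e.\ on }I_j,\qquad j=0,1 .
\]
Therefore $2\|\Psi\|_{L^\infty}\le\|\Psi\|_{L^\infty}$, and $\Psi=0$ a.e. A monotone function on $\R$ that agrees a.e.\ with a continuous function agrees with it everywhere. So \eqref{eq:lower} says that $f_i\ge f_i^*$ everywhere. As $\sum_if_i\le1=\sum_if_i^*$, we conclude that $f=f^*$.
\end{proof}

\subsection{Three classes: a stable staircase}

Here the data lie on short segments near the centers of tangent discs. Each tangency passes a function of one variable from one segment to the next. One segment carries two labels, and this produces the factor $2$ in the functional equation. Stability holds because that equation is a contraction in $L^1$.

\begin{proof}[Proof of Theorem \ref{thm:three}]
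All data lie in a plane in $\R^d$. Write $\nu(\alpha)=(\cos\alpha,\sin\alpha)$.

\emph{Step 1: the configuration.} We use eight nodes and denote a node and its position by the same letter. The function $S$ in the last row is defined in Step 3.
\[
\begin{array}{c|cccccccc}
\text{node }v&\vo_1&\vo_2&\va&\vb&\vm&\vp&\vs&\vc\\\hline
\text{position}&0&0&\nu(90^\circ)&\nu(0^\circ)&\va+\vb&\nu(105^\circ)&\nu(165^\circ)&\vp+\vs\\
\text{label }i(v)&1&2&2&1&3&2&3&1\\
\text{value }g_v&\frac S2&\frac S2&1-\frac S2&1-\frac S2&\frac S2&1-\frac S2&1-S&\frac S2
\end{array}
\]
The nodes $\vo_1,\vo_2$ share all geometric data, and we write $\vo$ for either. The pairs at distance $1$, called \emph{edges}, are
\[
\vo\va,\quad\vo\vb,\quad\vm\va,\quad\vm\vb,\quad\vo\vp,\quad\vo\vs,\quad\vc\vp,\quad\vc\vs,\quad\vp\vs .
\]
Any other two distinct positions are more than $1.2$ apart, except for $\va$ and $\vp$, which have the same label. (The closest such pairs are $\va\vs$, $\va\vc$ and $\vm\vp$, at distances $1.21\ldots$, $1.24\ldots$ and $1.25\ldots$.) The only triangles of edges are $\vo\vp\vs$ and $\vc\vp\vs$.

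\emph{Step 2: the segments.} For small $\delta>0$ put $\gamma_v(\xi):=v+\delta(k_v+\xi w_v)$, with the following vectors. Let $w_\vo:=-\nu(82.5^\circ)$, so that $\sigma_v:=-v\cdot w_\vo\in(0,1)$ for $v=\va,\vb,\vp,\vs$. Let $w_\va:=\sigma_\va(\vb-\va)$ and $w_\vb:=\sigma_\vb(\va-\vb)$. With $\beta:=1+\sigma_\vp-\sigma_\vs/3>0$, define four more vectors by their inner products with $\vp$ and $\vs$:
\[
\begin{array}{c|cccc}
&w_\vp&w_\vs&w_\vc&k_\vp=k_\vc\\\hline
\vp&-\sigma_\vp&3\beta&\beta&0\\
\vs&1&-\sigma_\vs&1&-3(1+\sigma_\vp)
\end{array}
\]
All other $k_v$ vanish. Finally, $\gamma_\vm$ is the mirror image of $\gamma_\vo$ in the line through $\va$ and $\vb$. That line contains $\gamma_\va$ and $\gamma_\vb$.

Let $|2\eps-1|\le\delta^2$. Limits below are taken as $\delta\to0$, uniformly in such $\eps$, and $\delta$ is always assumed small. For an edge $uv$ let
\[
F_{uv}(\xi,\xi'):=\delta^{-1}\big(|\gamma_u(\xi)-\gamma_v(\xi')|-2\eps\big).
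\]
This converges in $C^1_{loc}$ to $(u-v)\cdot(k_u+\xi w_u-k_v-\xi'w_v)$. Explicitly,
\begin{align*}
F_{\vo v}&\to\sigma_v(\xi-\xi'),&F_{\vc\vp}&\to\xi-\xi',\\
F_{\vc\vs}&\to\beta(\xi-3\xi'),&F_{\vp\vs}&\to(1+\sigma_\vp)(3-\xi-3\xi').
\end{align*}
By mirror symmetry, $F_{\vm\va}=F_{\vo\va}$ and $F_{\vm\vb}=F_{\vo\vb}$ exactly. Each $F_{uv}$ is strictly decreasing in $\xi'$ on the bounded ranges used below.

We now reparametrize. Let $\theta_\vo=\theta_\vm=\id$. On $[-10,10]$ define $\theta_v$ for $v=\va,\vb,\vp,\vs$ by $F_{\vo v}(t,\theta_v(t))=0$, and define $\theta_\vc$ by $F_{\vc\vp}(\theta_\vc(t),\theta_\vp(t))=0$. On $[-1,2]$ define $h_0,h_1$ by
\[
F_{\vc\vs}\big(\theta_\vc(h_0(t)),\theta_\vs(t)\big)=0,\qquad F_{\vp\vs}\big(\theta_\vp(h_1(t)),\theta_\vs(t)\big)=0 .
\]
These functions are real-analytic and semialgebraic. In $C^1$ we have $\theta_v\to t$, $h_0\to3t$ and $h_1\to3-3t$. Put $x_v:=\gamma_v\circ\theta_v$. For an edge $uv$, the inequality $|x_u(t)-x_v(t')|\le2\eps$ is equivalent to
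\begin{equation}\label{eq:conflict}
t\le h_0(t')\ \text{ for }\vc\vs,\qquad t\ge h_1(t')\ \text{ for }\vp\vs,\qquad t\le t'\ \text{ for the other edges.}
\end{equation}

Let $J:=[-0.5,1.7]$. The segment of node $v$ is $\gamma_v(I_v)$, where
\[
I_\vo=I_\vm=J,\qquad I_\va=I_\vb=I_\vp=I_\vs=J+0.05,\qquad I_\vc=J-0.05 .
\]
In the new parameter it corresponds to $J_v:=\theta_v^{-1}(I_v)$.

\emph{Step 3: the staircase.} Consider the continuous non-decreasing functions on $\R$ that equal $0$ on $(-\infty,-0.1]$ and $1$ on $[1.1,\infty)$. Given such an $S$, replace it by $\frac12S\circ h_0$ on $[-0.1,0.5]$ and by $1-\frac12S\circ h_1$ on $[0.5,1.1]$. This operation preserves the class and is a contraction in the uniform norm. Let $S$ be its fixed point. Then $S=0$ on $(-\infty,-0.09]$, $S=\frac12$ on $[0.4,0.6]$ and $S=1$ on $[1.09,\infty)$. Consequently
\begin{equation}\label{eq:S}
S=\tfrac12S\circ h_0\ \text{ on }[-1,0.6],\qquad S=1-\tfrac12S\circ h_1\ \text{ on }[0.4,2].
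\end{equation}
Let $Z_0=I:=[-0.1,1.1]$ and $Z_{n+1}:=h_0^{-1}(Z_n)\cup h_1^{-1}(Z_n)$. By induction, $S$ is locally constant off the closed set $Z_n$. Since $|h_j'|\ge2.9$, we have $|Z_n|\to0$. So $S$ is a devil's staircase.

\emph{Step 4: a feasible classifier.} Define
\[
f_i^*(z):=\max\Big(\{0\}\cup\{g_v(t):i(v)=i,\ t\in J_v,\ |z-x_v(t)|\le\eps\}\Big).
\]
This function is upper semicontinuous. To prove that $f^*\in\F$, we must show that data points with distinct labels in a common closed $\eps$-ball have values summing to at most $1$.

For the pair $\vo_1,\vo_2$ this holds because $S\le1$. Any other pair lies on an edge.
\begin{itemize}
\item On the edges with condition $t\le t'$, use the monotonicity of $S$.
\item On $\vc\vs$ we have $g_\vc(t)\le\frac12S(h_0(t'))\le S(t')$. The last inequality follows from \eqref{eq:S} if $t'\le0.6$, and from $S(t')\ge\frac12$ otherwise.
\item On $\vp\vs$ we have $h_1(t')\le t\le1.76$, so $t'>0.4$. Then $g_\vp(t)\le1-\frac12S(h_1(t'))=S(t')$.
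\end{itemize}
A triple cannot come from a triangle of edges, because the smallest ball containing a unit equilateral triangle has radius $1/\sqrt3>1/2$. The only remaining triple is $x_{\vo_1}(t_1),x_{\vo_2}(t_2),x_\vs(t')$ with $t_1,t_2\le t'$, and monotonicity applies again. Hence $f^*\in\F$. By definition,
\begin{equation}\label{eq:attains}
f^*_{i(v)}\ge g_v(t)\quad\text{on }\overline B_\eps(x_v(t)),\qquad t\in J_v .
\end{equation}

\emph{Step 5: the deficit of a competitor.} Let $J':=[-0.35,1.55]$. Define $\varphi_v(t):=t+\kappa_v^\pm\dist(t,J')^2$, with one constant on each side of $J'$, chosen so that $\varphi_v$ maps the endpoints of $J$ to those of $J_v$. The constants vanish for $\vo$ and $\vm$. They tend to $20/9$ for $\va,\vb,\vp,\vs$ and to $-20/9$ for $\vc$. Thus $\varphi_v:J\to J_v$ is a $C^1$ diffeomorphism with $\frac14\le\varphi_v'\le2$, and $S\circ\varphi_v=S$. Also $\varphi_\vc\le\id\le\varphi_v$ for $v\neq\vc$.

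Given $f\in\F$, put
\[
e_v(t):=\E f_{i(v)}\big(x_v(\varphi_v(t))\big)-g_v(t),\qquad t\in J,
\]
and abbreviate $e_j:=e_{\vo_j}$. Cut $J$ at $-0.1$, $0.5$ and $1.1$ into consecutive intervals $H_1,\dots,H_4$, and let $\omega_k:=(1-100\dist(\cdot,H_k))^+$. The supports of $\omega_2$ and $\omega_3$ lie in the interior of $J'$, and so do their images under $h_0$ and $h_1$, respectively. We claim that the following eleven functions are $\le0$ a.e.\ on $J$:
\begin{gather}
e_1+e_\va,\quad e_\vm+e_\va,\quad e_\vm+e_\vb,\quad e_2+e_\vb,\quad e_1+e_\vp,\quad e_\vc+e_\vp,\quad e_1+e_2+e_\vs,\label{eq:seven}\\
\omega_1e_\vs,\qquad\omega_2(e_\vc\circ h_0+e_\vs),\qquad\omega_3(e_\vp\circ h_1+e_\vs),\qquad\omega_4(e_1+e_2).\label{eq:four}
\end{gather}
In each expression the values $g_v$ involved sum to exactly $1$ wherever the weight is non-zero. So we must show that the corresponding values of $\E f$ sum to at most $1$. This is immediate for the first and last entries of \eqref{eq:four}.

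In the other cases, increase the argument of $x_v$ for the last node $v$ by a small $\tau>0$. By \eqref{eq:conflict} and strict monotonicity of the $F_{uv}$, the open balls involved then have a common point. Their labels are distinct, so the values of $\E f$ sum to at most $1$. Let $\tau\to0$ and use the continuity of translations in $L^1$. This proves the claim.

Let $\Lambda\ge0$ be minus the sum of the integrals of the eleven functions. By the claim, $\Lambda$ is also the sum of their $L^1$ norms. Write $\approx$ for equality up to an $L^1$ error bounded by an absolute constant times $\Lambda$. From \eqref{eq:seven},
\[
e_2\approx e_\vm\approx e_\vc\approx e_1,\qquad e_\va\approx e_\vb\approx e_\vp\approx-e_1,\qquad e_\vs\approx-2e_1\qquad\text{on }J.
\]
From \eqref{eq:four} it then follows that
\[
e_1\approx0\text{ on }H_1\cup H_4,\qquad2e_1\approx e_1\circ h_0\text{ on }H_2,\qquad2e_1\approx-e_1\circ h_1\text{ on }H_3 .
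\]
As $|h_j'|\ge2$, we obtain $2\|e_1\|_{L^1(J)}\le\|e_1\|_{L^1(J)}+O(\Lambda)$. Return to the parameter $\xi$ by setting $\hat e_v:=e_v\circ(\theta_v\circ\varphi_v)^{-1}$. We have shown that
\begin{equation}\label{eq:growth}
\sum_v\|\hat e_v\|_{L^1(I_v)}\le M\Lambda,
\end{equation}
with $M$ independent of $f$, $\delta$ and $\eps$.

\emph{Step 6: the data.} Changing variables in the eleven integrals gives
\[
-\Lambda=\sum_v\int_{I_v}\hat e_v\,\rho_v^{\delta,\eps}\,d\xi,
\]
where $\rho_v^{\delta,\eps}$ does not depend on $f$. It is a finite sum of densities of two kinds. The first kind is the push-forward of a continuous weight by $\theta_v\circ\varphi_v:J\to I_v$, and the weight $1$ occurs for every $v$. The second kind is the push-forward of $\omega_2$ by $\theta_\vc\circ h_0$ or of $\omega_3$ by $\theta_\vp\circ h_1$. These two weights are continuous on $\R$. All the maps converge in $C^1$ to diffeomorphisms. Hence $\rho_v^{\delta,\eps}$ converges uniformly on $I_v$ to a continuous positive function $\rho_v$.

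Fix $\delta$ so that $\|\rho_v^{\delta,\eps}-\rho_v\|_\infty\le1/(4M)$ for all admissible $\eps$. Define
\[
\mu_i:=\sum_{v:\,i(v)=i}\gamma_{v\#}(\rho_v\,d\xi),
\]
which does not depend on $\eps$. Choose $0<\eta\le\delta^2/2$ with $\eta\|\rho_v\|_\infty\le1/(4M)$ for all $v$.

A distribution $\mu'$ as in the statement has densities $\rho_v'$ with $|\rho'_v-\rho_v^{\delta,\eps}|\le1/(2M)$. Let $V:=\sum_v\int_{I_v}(g_v\circ\theta_v^{-1})\rho_v'\,d\xi$. For the data $\mu'$, \eqref{eq:growth} gives
\[
A(f)-V=\sum_v\int_{I_v}\hat e_v\rho_v'\,d\xi\le-\Lambda+\frac1{2M}\sum_v\|\hat e_v\|_{L^1(I_v)}\le-\frac\Lambda2 .
\]
On the other hand, $\overline A(f^*)\ge V$ by \eqref{eq:attains}. Thus $\overline A(f^*)=\sup_\F A=V$, and every solution has $\Lambda=0$. By \eqref{eq:growth}, every solution satisfies
\begin{equation}\label{eq:forced}
\E f_{i(v)}(x_v(t))=g_v(t)\qquad\text{for all $v$ and a.e.\ }t\in J_v .
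\end{equation}

\emph{Step 7: the arc.} For $t\in I$ let $z(t):=\frac12(x_\vo(t)+x_\vs(t))$. This is an embedded arc because $\vs\cdot z'<0$. The point $z(t)$ is at distance $\eps$ from $x_\vo(t)$ and from $x_\vs(t)$. At $t'=t$, the derivatives of $|z(t)-x_\vo(t')|$ and $|z(t)-x_\vs(t')|$ in $t'$ are $\delta\,\partial_\xi F_{\vo\vs}>0$ and $\delta\,\theta_\vs'\,\partial_{\xi'}F_{\vo\vs}<0$. So $z(t)\in B_\eps(x_\vo(t'))$ for $t'$ slightly below $t$, and $z(t)\in B_\eps(x_\vs(t'))$ for $t'$ slightly above $t$.

By \eqref{eq:forced} and the continuity of $S$, the three coordinates of $f(z(t))$ are at least $\frac12S(t)$, $\frac12S(t)$ and $1-S(t)$. These bounds sum to $1$, so they are equalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
(1) Obtain $\mu'$ by approximating each $\rho_v$ with a step function. If a solution $f$ were definable, then so would be $S=2f_1\circ z$ and the set on which $S$ is not locally constant. A definable subset of $\R$ is a finite union of points and intervals, so this null set would be finite. The continuous function $S$ would then be constant, a contradiction. The networks listed are definable in the real exponential field, which is o-minimal by Wilkie's theorem \cite{Wilkie}.

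(2) Take $\eps=1/2$. We thicken the edge $\vm\vb$. For $t\in[-1,2]$, the vector $n(t):=x_\vm(t)-x_\vb(t)$ is a unit vector close to $(0,1)$. Let $n^\perp(t)$ be the unit vector orthogonal to it and close to $(1,0)$. Put
\[
y_v(t,r):=x_v(t)+r\,n^\perp(t),\qquad v=\vm,\vb,\quad0\le r\le r_0 .
\]
Both $w_\vm$ and $w_\vb$ have second coordinate $\sigma_\vb>0$. So, for a small $r_0>0$, we have $n(t)\cdot\partial_ty_v(t',r)>0$ for all $t,t',r$. Since $n(t)\cdot y_v(t,r)$ does not depend on $r$, this has two consequences.
\begin{itemize}
\item The map $\zeta:=\frac12(y_\vm+y_\vb)$ is a diffeomorphism from $(-0.1,1.1)\times(0,r_0)$ onto an open set $\Omega$. The first coordinate $u$ of $\zeta^{-1}$ satisfies $\nabla u/|\nabla u|=n\circ u$.
\item If $t>t'$, then $n(t)\cdot(y_\vm(t,r)-y_\vb(t',r'))>1$.
\end{itemize}
Moreover, increasing $r$ moves $y_\vm$ away from every point of the segment of $\va$, and $y_\vb$ away from every point of the segment of $\vo$. Hence Step 4 remains valid if we add the points $y_v(t,r)$, $t\in I$, with values $g_v(t)$ to the definition of $f^*$. The enlarged $f^*$ equals $(1-\frac12S(u),0,\frac12S(u))$ on $\Omega$.

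Apply Lemma \ref{lem:calibration} with $\lambda=\lambda_1=\lambda_3$ equal to Lebesgue measure on $\Omega$, $\lambda_2=0$ and $n_3=-n_1=n\circ u$. It gives data $\mu''$ with compact semialgebraic support for which $f^*$ is optimal. As $f^*$ is also optimal for $\mu$, every solution $f$ for $\mu+\mu''$ maximizes $A$ for $\mu$ and for $\mu''$ separately.

By Lemma \ref{lem:leaves}, $f_3=\Phi(u)$ a.e.\ on $\Omega$, with $\Phi$ non-decreasing. By \eqref{eq:forced}, $f_3\ge\frac12S(t)$ on $B_\eps(x_\vm(t))$ for a.e.\ $t$. This ball contains $\zeta(t',r)$ when $t'$ is slightly above $t$ and $r$ is small enough. Therefore $\Phi\ge\frac12S$. In the same way $f_1\ge1-\frac12S(u)$ a.e.\ on $\Omega$. Hence $f_3=\frac12S(u)$ a.e.\ on $\Omega$. This function is continuous and non-constant and has zero gradient a.e., so it is not in $SBV_{loc}(\Omega)$.
\end{proof}

\subsection{Three classes: level sets with corners}\label{sec:corners}

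\begin{proof}[Proof of Theorem \ref{thm:corners}]
\emph{Step 1: the data.} Let $u_1:=y$, $u_2:=q(x)$ and $u_3:=1-y-q(x)$. Then $\sum_iu_i=1$, and $\Omega_q=\{u_1,u_2,u_3>0\}$ is convex. Throughout, $\{i,j,k\}=\{1,2,3\}$. Let $p_i$ be the vertex of $\Omega_q$ where $u_i=1$, and let $V_i:=\{u_j<0,\,u_k<0\}\cap B_{r_0}(p_i)$. We take $r_0$ so small that $u_1,u_2,u_3$ are affine on each $B_{r_0}(p_i)$. Define
\[
f_i^*:=\tfrac12\big(1-\min\{1,u_i^+\}\big).
\]
Since $\sum_i\min\{1,u_i^+\}\ge1$, we have $f^*\in\F$. Its coordinates sum to $1$ on $\Omega_q$ and on each $V_i$, and $f_i^*=0$ on $V_i$.

Let $n_1=(0,-1)$, $n_2=(-1,0)$ and $n_3=(q',1)/\sqrt{1+q'^2}$, where $q'$ is the right derivative. Write $B_i(z):=B_\eps(z+\eps n_i(z))$. We have $u_i\le u_i(z)$ on the closure of $B_i(z)$; for $i=3$ this uses the convexity of $q$. Let $\lambda$ be Lebesgue measure on $\Omega_q\cup V_1\cup V_2\cup V_3$, and let $\lambda_i$ be its restriction to the complement of $V_i$. Lemma \ref{lem:calibration} applies.

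The maps $T_1,T_2$ are translations, and $T_3(x,y)=(X(x),y+Y(x))$ with $X(x)-x$ non-decreasing. So all $\mu_i$ have bounded densities. If $q$ has finitely many affine pieces, cut $\Omega_q$ along the vertical lines through the kinks. Take as the density of $\lambda$ a finite sum of smooth functions, each positive exactly on one open piece or on one $V_i$. Every $T_i$ is a translation on each of these sets, so the $\mu_i$ are smooth. The rest of the proof uses only the null sets of $\lambda$, which have not changed.

\emph{Step 2: solutions are affine in the $u_i$.} Let $f$ be a solution. By Lemmas \ref{lem:calibration} and \ref{lem:leaves} there are bounded non-decreasing functions $P,Q$ on $(0,1)$ such that, a.e.\ on $\Omega_q$,
\[
f_1=-P(y),\qquad f_2=-Q(x),\qquad f_3=G:=1+P(y)+Q(x).
\]
For a.e.\ $z$ we have $G\ge G(z)$ a.e.\ on $B_3(z)\cap\Omega_q$. Since $G$ is monotone in each variable, this holds everywhere on that open set.

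Both components of $n_3$ have positive lower bounds. So there is $\kappa>0$ such that $B_3(z)$ contains $z+(h,-\kappa h)$ and $z+(-\kappa h,h)$ for all small $h>0$, uniformly in $z$. The first of these points gives
\[
0\le P(y)-P(y-\kappa h)\le Q(x+h)-Q(x)
\]
for a.e.\ $(x,y)$ in any compact rectangle in $\Omega_q$ and all small $h$. The average of the right side over $x$ is $O(h)$, so $P$ is locally Lipschitz. The second point shows that $Q$ is locally Lipschitz.

At a.e.\ $z$ the function $G$ is differentiable and $G\ge G(z)$ on $B_3(z)\cap\Omega_q$, so $\nabla G(z)$ is parallel to $n_3(z)$. This means that $Q'(x)/q'(x)=P'(y)$ a.e.\ on the connected set $\Omega_q$. Both sides therefore equal a constant $\alpha$. Thus
\begin{equation}\label{eq:affine}
f_i=b_i-\alpha u_i\ \text{ a.e.\ on }\Omega_q,\qquad b_1+b_2+b_3=1+\alpha,\qquad b_i\ge\alpha,
\end{equation}
where the last inequality comes from $f_i\ge0$.

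\emph{Step 3: the constants.} Let $z\in\overline{\Omega_q}$ be a continuity point of $n_i$. Approximating $z$ by points where (a) and \eqref{eq:affine} hold gives
\begin{equation}\label{eq:spill}
f_i\ge b_i-\alpha u_i(z)\quad\text{on }B_i(z).
\end{equation}

Fix $i$. On $V_i$, Lemma \ref{lem:leaves} shows that $f_j$ and $f_k$ are a.e.\ functions of the independent coordinates $u_j$ and $u_k$, respectively. Their sum is $1$ a.e.\ by (b) and (c). So they are a.e.\ equal to constants $c_j,c_k$ with $c_j+c_k=1$. Approaching $p_i$ from $V_i$ in (a), we get $f_j\ge c_j$ on $B_j(p_i)$.

Take $z\ne p_i$ close to $p_i$ on the side $\{u_j=0\}$ of $\Omega_q$. Then $p_i\in B_k(z)$. Since $n_i\neq-n_j$, the set $B_i(p_i)\cap B_j(p_i)$ has points arbitrarily close to $p_i$, so it meets $B_k(z)$. Evaluating $f$ at a common point gives
\[
(b_i-\alpha)+c_j+(b_k-\alpha u_k(z))\le1 .
\]
Letting $z\to p_i$ yields $c_j\le b_j$, and likewise $c_k\le b_k$. Hence $b_j+b_k\ge1$, that is, $b_i\le\alpha$. Together with \eqref{eq:affine} this gives $b_1=b_2=b_3=\alpha=\frac12$.

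Finally, each $w\in\Omega_q$ lies in $B_i(z)$ for continuity points $z$ of $n_i$ arbitrarily close to $w$. By \eqref{eq:spill}, $f_i\ge f_i^*$ everywhere on $\Omega_q$. Since $\sum_if_i^*=1$ there, $f=f^*$ on $\Omega_q$.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

In Euclidean space, the Borel solutions of the open-ball and closed-ball models can be taken to have locally bounded variation and level sets with a one-sided ball condition. With three or more classes they cannot in general be taken in $SBV$, piecewise smooth, or with $C^1$ level sets. Smoothness and positivity of the densities do not exclude a Cantor part, and staircases can persist over an interval of budgets.

Three questions remain open. First, Theorem \ref{thm:five} uses five classes, and we do not know whether three or four suffice when the densities are smooth and positive. Second, the densities in Theorem \ref{thm:corners} vanish on open sets, and positivity may rule out corners. Third, the perturbations in Theorem \ref{thm:three} keep the support of the data fixed. It would be interesting to know whether a Cantor part can persist on an open set of smooth densities on $\R^d$.

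\begin{thebibliography}{99}

\bibitem{AHK} R.~Aharoni, R.~Holzman and M.~Krivelevich, \emph{On a theorem of Lov\'asz on covers in $r$-partite hypergraphs}, Combinatorica 16 (1996), 149--174.

\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AFM} P.~Awasthi, N.~S. Frank and M.~Mohri, \emph{On the existence of the adversarial Bayes classifier (extended version)}, arXiv:2112.01694.

\bibitem{BGM} L.~Bungert, N.~Garc\'ia Trillos and R.~Murray, \emph{The geometry of adversarial training in binary classification}, Inf. Inference 12 (2023), 921--968.

\bibitem{Dai} S.~Dai et al., \emph{Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker}, arXiv:2302.10722.

\bibitem{DGN} S.~Di Marino, A.~Gerolin and L.~Nenna, \emph{Optimal transportation theory with repulsive costs}, arXiv:1506.04565.

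\bibitem{GG} C.~A. Garc\'ia Trillos and N.~Garc\'ia Trillos, \emph{Lower bounds on adversarial robustness for multiclass classification with general loss functions}, arXiv:2510.01969.

\bibitem{MOT} N.~Garc\'ia Trillos, M.~Jacobs and J.~Kim, \emph{The multimarginal optimal transport formulation of adversarial multiclass classification}, J. Mach. Learn. Res. 24 (2023), 1--56.

\bibitem{GJK} N.~Garc\'ia Trillos, M.~Jacobs and J.~Kim, \emph{On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075.

\bibitem{GM} N.~Garc\'ia Trillos and R.~Murray, \emph{Adversarial classification: necessary conditions and geometric flows}, J. Mach. Learn. Res. 23 (2022), 1--38.

\bibitem{GKZ} N.~A. Gladkov, A.~V. Kolesnikov and A.~P. Zimin, \emph{On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals}, arXiv:1803.10447.

\bibitem{Gnecco} L.~Gnecco Heredia, M.~Sammut, M.~S. Pydi, R.~Pinot, B.~Negrevergne and Y.~Chevaleyre, \emph{Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory}, AISTATS 2025, arXiv:2503.14299.

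\bibitem{Hut} J.~E. Hutchinson, \emph{Fractals and self-similarity}, Indiana Univ. Math. J. 30 (1981), 713--747.

\bibitem{Jog} V.~Jog, \emph{Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications}, IEEE Trans. Inform. Theory 67 (2021).

\bibitem{KK} J.~Kim and D.~Kwon, \emph{Statistical inference for adversarial training: central limit theorems via optimal transport}, arXiv:2609.22240.

\bibitem{MMS} R.~Morris, R.~Murray and K.~Stinson, \emph{On the tradeoff between robustness and geometric accuracy in adversarial training}, arXiv:2610.22955.

\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996), 1051--1094.

\end{thebibliography}

\section*{Appendix}

\subsection*{Solutions of bounded variation}

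\begin{proof}[Proof of Proposition \ref{prop:BV}]
Let $\hat f_i(z):=\sup_{B_\eps(z)}\E f_i$. Then $\hat f_i\le f_i$, and $U_{i,t}:=\{\hat f_i>t\}$ is the union of the balls $B_\eps(x)$ with $\E f_i(x)>t$. Let $\widetilde f_i$ be the minimum of $f_i$ and the upper semicontinuous envelope of $\hat f_i$. Then $\widetilde f\in\F$, and $\widetilde f_i$ has the same infimum as $f_i$ on every open or closed $\eps$-ball. Moreover,
\[
U_{i,t}\subseteq\{\widetilde f_i>t\}\subseteq\overline{U_{i,t}} .
\]
Every point of $\partial U_{i,t}$ lies on the boundary of an open $\eps$-ball contained in $U_{i,t}$. So $\partial U_{i,t}$ has no density points and is null. It follows that $\widetilde f=\hat f$ a.e.

Let $U$ be a finite union of $\eps$-balls. Consider the cone from each center over the part of $\partial U$ on its sphere. This cone lies in $U$ and in the Voronoi cell of that center, so the cones overlap only in null sets. Adding their volumes gives $\Per(U)\le(d/\eps)|U|$. By lower semicontinuity of the perimeter, the bound extends to all bounded unions of open $\eps$-balls. Keeping only the balls that meet $B_R$, we obtain
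\[
\Per(U_{i,t};B_R)\le\frac d\eps\,|U_{i,t}\cap B_{R+2\eps}| .
\]
Integrate in $t$ using the coarea formula, sum over $i$, and use $\sum_i\hat f_i\le1$.
\end{proof}

\end{document}
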